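# Learning Coefficients of Semi-Regular Models from Iterated Jacobians

Claude

*Autonomous unpublished manuscript*

**Abstract.** The learning coefficient of a statistical model governs the asymptotics of its Bayesian free energy and generalization loss. For semi-regular models, Kurumadani obtained it from the derivatives of the log-likelihood ratio function, assuming that the leading term satisfies a linear independence condition in every direction. This assumption excludes every singular point of the set of realizing parameters.

This paper removes the assumption. Starting from the parameters and finitely many coefficients of the log-likelihood ratio function, we repeatedly form Jacobian determinants. After finitely many rounds, their orders of vanishing along curves give the exact learning coefficient and its multiplicity, for every analytic model. No blow-up or change of coordinates has to be found. After $k$ rounds the error is at most $2d^2/k$ for every model with $d$ parameters. The same construction gives a singular Laplace approximation that is uniform in the true parameter.

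## 1. Introduction

### 1.1 Setting and Notation

Let $p(x|\theta)$, $\theta\in\Theta\subset\mathbb R^d$, be densities with a common support, and let $X$ have the true density $q=p(\cdot|\theta_*)$. Put
$$
f(X|\theta)=\log\frac{q(X)}{p(X|\theta)},\qquad K(\theta)=\mathbb E_X[f(X|\theta)],\qquad \Theta_*=K^{-1}(0).
$$
As in [10], $f$ is analytic in $\theta$ with values in $L^2(q)$, differentiation in $\theta$ commutes with integration in $x$, and the prior $\varphi$ is positive on $\Theta_*$.

Let $r$ be the rank of the Fisher information matrix at $\theta_*$. The model is **semi-regular** at $\theta_*$ if $r>0$. Our results also hold when $r=0$.

We write $a\lesssim b$ if $a\le Cb$ for a constant $C$, and $a\asymp b$ if also $b\lesssim a$.

### 1.2 The Learning Coefficient

Fix a bounded connected open set $U$ with $\overline U$ in the interior of $\Theta$, and assume $K\not\equiv0$ on $U$. Let $\lambda$ and $\mathfrak m$ be the real log canonical threshold of $K$ on $\overline U$ and its multiplicity. We assume that they are attained at a point of $U$.

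A small ball $U$ about $\theta_*$ gives the local values. If $U\supset\Theta_*$, then $\lambda$ is the **learning coefficient**: the expected free energy for sample size $n$ exceeds $n$ times the entropy of $q$ by $\lambda\log n-(\mathfrak m-1)\log\log n+O(1)$.

We use the following standard facts [7, 20].

**(R)** Take finitely many nonzero analytic functions near $\overline U$, one of which is $K$. Resolution of singularities gives finitely many charts $\psi:[-1,1]^d\to\mathbb R^d$, with images in any prescribed neighborhood of $\overline U$, in which each function is a unit times a monomial. Every analytic curve germ in $U$ that is not contained in their zero sets lifts to one of these charts. Write
$$
K\circ\psi=\text{unit}\cdot u^\kappa,\qquad \det D\psi=\text{unit}\cdot u^h .
$$
Then $\lambda=\min(h_i+1)/\kappa_i$, and $\mathfrak m$ is the largest number of indices attaining this minimum in one chart.

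**(V)** We have $\lambda\le d/2$. On some connected neighborhood $U'$ of $\overline U$,
$$
\operatorname{vol}\{\theta\in U':K(\theta)\le\varepsilon\}\lesssim\varepsilon^\lambda(1+|\log\varepsilon|)^{\mathfrak m-1}.
$$

### 1.3 Known Formulas for Learning Coefficients

Let $\theta_*=0$. Kurumadani [10] chooses coordinates in which
$$
f=F_1(X|\theta_1,\dots,\theta_r)+F_m(X|\theta_{r+1},\dots,\theta_d)+\cdots ,
$$
with $F_j$ homogeneous of degree $j$. Main Theorem 2 of [10] gives the local values
$$
\lambda=\frac{d-r+rm}{2m},\qquad \mathfrak m=1, \tag{1.1}
$$
provided that $F_m$ and the $r$ scores are linearly independent for every $(\theta_{r+1},\dots,\theta_d)\ne0$. The sequel [11] allows $\Theta_*$ to be a manifold, under the corresponding condition. At singular points of $\Theta_*$, [12] gives upper bounds for a class that includes three-layer networks, with equality under a rank condition.

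Newton polyhedra give exact values under nondegeneracy conditions [13, 19], and two variables can be treated completely [17, 18, 19]. In arbitrary dimension, the threshold has been described by coordinate systems coming from a resolution algorithm [3], and by dimensions of jet spaces, in [15] over $\mathbb C$ and in [8] over $\mathbb R$.

The formula below keeps the approach of [10], in that it uses only derivatives of the log-likelihood ratio and their linear independence. It needs no nondegeneracy condition.

## 2. Main Theorem

### 2.1 Overview of the Main Theorem

We first replace $f$ by finitely many scalar functions. This reduction is of a standard kind [13, 20], and its proof is in the Appendix.

**Lemma 2.1.** *There are $Z_1,\dots,Z_s\in L^2(q)$ such that $g_j(\theta)=\mathbb E_X[Z_jf(X|\theta)]$ satisfy $K\asymp|g|^2=\sum_j g_j^2$ near $\overline U$.*

Any analytic $g$ with $K\asymp|g|^2$ may be used below.

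**Definition 2.1 (Iterated Jacobians).** For a $d$-tuple of functions $\Gamma=(\Gamma_1,\dots,\Gamma_d)$, put $J(\Gamma)=\det(\partial\Gamma_i/\partial\theta_j)$. Define finite sets
$$
T_0=\{\theta_1,\dots,\theta_d,g_1,\dots,g_s\},\qquad T_{k+1}=T_k\cup\{J(\Gamma):\Gamma\in T_k^d\},
$$
omitting functions that vanish identically. Put $T=\bigcup_kT_k$ and
$$
\Psi_k(\theta)=\max_{\Gamma\in T_k^d,\ J(\Gamma)(\theta)\ne0}\ \frac{|J(\Gamma)(\theta)|}{|\Gamma_1(\theta)\cdots\Gamma_d(\theta)|}\in(0,\infty].
$$

**Definition 2.2.** An analytic curve $\gamma:[0,t_0)\to U$ is **admissible** if $K(\gamma(0))=0$ and no element of $T$ vanishes identically on $\gamma$. Write $\operatorname{ord}_\gamma\Phi$ for the order of $\Phi(\gamma(t))$ at $t=0$, and put
$$
A_k(\gamma)=\max_{\Gamma\in T_k^d}\Big\{\sum_{i=1}^d\operatorname{ord}_\gamma\Gamma_i-\operatorname{ord}_\gamma J(\Gamma)\Big\},\qquad
\lambda_k=\inf_{\gamma\text{ admissible}}\frac{A_k(\gamma)}{\operatorname{ord}_\gamma K}.
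$$

Thus $\Psi_k(\gamma(t))\asymp t^{-A_k(\gamma)}$, and $0\le\lambda_0\le\lambda_1\le\cdots$. The **dimension** of a set of vectors will mean the least $j$ such that the set lies in finitely many $j$-dimensional linear subspaces.

**Main Theorem 1 (Formula for the Real Log Canonical Threshold).**

1. *For every $k\ge1$,*
$$
\lambda-\frac{2d^2}{k}\le\lambda_k\le\lambda .
$$
2. *There is an integer $k_0$ such that, for every $k\ge k_0$,*
$$
\lambda=\min_{\gamma\text{ admissible}}\ \max_{\Gamma\in T_k^d}\ \frac{\operatorname{ord}_\gamma\Gamma_1+\cdots+\operatorname{ord}_\gamma\Gamma_d-\operatorname{ord}_\gamma J(\Gamma)}{\operatorname{ord}_\gamma K}. \tag{2.1}
$$
3. *For $k\ge k_0$, the multiplicity $\mathfrak m$ is the dimension of the set of vectors $(\operatorname{ord}_\gamma\Phi)_{\Phi\in T_k}$, where $\gamma$ runs over the curves attaining the minimum in (2.1).*

*One $k_0$ serves for all members of an analytic family $g(\theta;\tau)$ with $\tau$ in a compact set. For polynomial $g$, it depends only on $d$, $s$ and the degree.*

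Since $\lambda$ jumps as the true parameter moves, the usual expansion in $\lambda$ and $\mathfrak m$ is not uniform near a singularity. The next theorem gives a uniform replacement. Here $\tau$ indexes the true distribution.

**Main Theorem 2 (Uniform Laplace Approximation).** *Let $\Theta$ be a closed cube, $\varphi$ a positive continuous function on $\Theta$, and $E\subset\mathbb R^e$ a compact set. Let $K(\theta;\tau)\ge0$ be analytic near $\Theta\times E$. Suppose that each $K(\cdot;\tau)$ has a zero in $\Theta$ and none on $\partial\Theta$. Form $\Psi_k$ from $T_0=\{\theta_1,\dots,\theta_d,K\}$, differentiating in $\theta$ only. Then, for every sufficiently large $k$,*
$$
-\log\int_\Theta e^{-nK(\theta;\tau)}\varphi(\theta)\,d\theta
=\inf_{\theta\in\Theta,\ K(\theta;\tau)>0}\big\{nK(\theta;\tau)+\log\Psi_k(\theta;\tau)\big\}+O(\log\log n)
$$
*as $n\to\infty$, uniformly in $\tau\in E$.*

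**Remark 2.1.** By the Cauchy–Binet formula, $\Psi_k^2$ is comparable to the Gram determinant
$$
\det\sum_{\Phi\in T_k}\nabla\log|\Phi|\,(\nabla\log|\Phi|)^\top
$$
wherever the latter is defined. So $\Psi_k$ measures linear independence of derivatives. By Main Theorem 1(1), any pointwise inequality $\Psi_k\gtrsim K^{-c}$ proves $\lambda\ge c$. Formula (1.1) is a case in which $k=0$ and $\Gamma=(\theta_1,\dots,\theta_d)$ suffice; see Section 4.1.

**Remark 2.2.** For a semi-regular model, $d$ can be replaced locally by $d-r$. The differential of $g$ at $\theta_*$ has rank $r$, so $r$ of the $g_j$ can serve as coordinates $\xi$. With the remaining coordinates $v$, we have $K\asymp|\xi|^2+|g(0,v)|^2$. Thresholds add over disjoint sets of variables, so $\lambda$ is $r/2$ plus the threshold of $|g(0,v)|^2$. Applying the theorem to $g(0,v)$ gives the error bound $2(d-r)^2/k$.

**Remark 2.3.** The proof of Main Theorem 1 uses only analyticity and $K\asymp|g|^2$. It therefore applies to $K^2$ with $g=K$. Hence (2.1) also gives the threshold of an analytic excess risk in the non-realizable case.

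**Remark 2.4 (Origin of the methods).** Iterated Jacobians occur in Kohn's multiplier algorithm [9], and Gressman [6] used them to bound sublevel sets from above. The inequality $\lambda_k\le\lambda$ belongs to that easier direction. The new content is the converse: exactness at a finite level, the multiplicity, the universal error bound and the uniformity.

Choosing coordinates by a maximal determinant follows Nagel, Stein and Wainger [16]. Section 3 adapts maximal contact and the lexicographically ordered weights of [1, 14], together with a division device of Denef and van den Dries [4].

We illustrate the formula before giving the proofs.

**Example 2.1.** For $x\in\{\pm1\}^N$ with $N\ge2$, consider the mixture with constant mixing ratio
$$
p(x|\xi,v)=\frac12\prod_i\frac{1+(\xi_i+v_i)x_i}{2}+\frac12\prod_i\frac{1+(\xi_i-v_i)x_i}{2},
$$
and let $q$ be uniform. The moments generate the ideal of the functions $\xi_i$ and $v_iv_j$ ($i<j$), so we may take these as $g$. The set $\Theta_*$ is a union of coordinate axes, and the condition of [10] fails.

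Every element of $T$ is a monomial, so $A_k(\gamma)$ is the sum of the orders of the coordinates. Normalize the orders so that $\operatorname{ord}K=2$. The minimum then has $\operatorname{ord}\xi_i=1$, and minimizes $\sum\operatorname{ord}v_i$ subject to $\operatorname{ord}v_i+\operatorname{ord}v_j\ge1$. This gives $\lambda=3N/4$. The solution is unique for $N\ge3$ and is a segment for $N=2$, so $\mathfrak m=1$ and $\mathfrak m=2$ respectively.

### 2.2 Proof of Main Theorem 1

Both theorems rest on the following proposition, which is proved in Section 3. It says that near every point, some tuple of iterated Jacobians is a coordinate system on a sufficiently large box.

**Proposition 2.2.** *Let $g(\theta;\tau)$ be analytic near a compact set $C\subset\mathbb R^d\times\mathbb R^e$, and let $\rho>0$. There are $k_0$ and $\delta\in(0,1/2]$ with the following property.*

*For every $(\theta,\tau)\in C$ there are a tuple $\Gamma\in T_{k_0}^d$ with $J(\Gamma)(\theta)\ne0$, positive numbers $r_i\ge\delta|\Gamma_i(\theta)|$, and an analytic map $\pi:[-1,1]^d\to\mathbb R^d$ such that*
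$$
|\pi(z)-\theta|\le\rho|z|_\infty,\qquad \Gamma_i(\pi(z))=\Gamma_i(\theta)+r_iz_i,
$$
*and*
$$
|\Phi(\pi(z))-\Phi(\theta)|\le\tfrac12|z|_\infty|\Phi(\theta)| \tag{2.2}
$$
*for $\Phi=J(\Gamma)$ and for each $\Phi=g_j$ with $g_j(\theta)\ne0$. The argument $\tau$ is suppressed.*

The map $\pi$ is injective, and $|\det D\pi|=\prod r_i/|J(\Gamma)\circ\pi|$. Hence, for $0<a\le1$,
$$
\operatorname{vol}\pi([-a,a]^d)\gtrsim a^d\,\frac{|\Gamma_1\cdots\Gamma_d|}{|J(\Gamma)|}(\theta)\ge\frac{a^d}{\Psi_k(\theta)}\qquad(k\ge k_0). \tag{2.3}
$$
The sides $r_i$ may be shortened. In particular, $k_0$ does not depend on $\rho$.

For Main Theorem 1, let $C\subset U'$ be a compact neighborhood of $\overline U$, and take $\rho$ so small that all images of $\pi$ lie in $U'$. We use the $k_0$ of the proposition. This gives the assertion about families. It also gives the assertion about polynomials, because rescaling $\theta$ and the $g_j$ changes the elements of $T$ only by constant factors, and puts all polynomials of a given degree into one compact family.

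**Step 1: $\lambda_k\le\lambda$.** Apply (R) to $K$ and $T_{k+1}$. Choose a chart with image in $U$ in which $\mathfrak m$ indices satisfy $h_i+1=\lambda\kappa_i$, and call these indices critical.

For $\Gamma\in T_k^d$, the function
$$
b_\Gamma(u)=\det\big(u_j\,\partial_j\log|\Gamma_i\circ\psi|\big)
$$
is analytic, and the chain rule gives
$$
\frac{J(\Gamma)}{\Gamma_1\cdots\Gamma_d}\circ\psi=\text{unit}\cdot\frac{b_\Gamma(u)}{\prod_i u_i^{h_i+1}}. \tag{2.4}
$$
Let $w_i$ be positive integers for critical $i$, and zero otherwise. Put $\gamma_w(t)=\psi(c_1t^{w_1},\dots,c_dt^{w_d})$. Since $T$ is countable, this curve is admissible for almost every $c$. By (2.4),
$$
A_k(\gamma_w)\le\sum_i(h_i+1)w_i=\lambda\operatorname{ord}_{\gamma_w}K. \tag{2.5}
$$

**Step 2: proof of (2).** Let $k\ge k_0$, and let $\gamma$ be admissible. Apply Proposition 2.2 at $\theta=\gamma(t)$. By (2.2), the image of $\pi$ lies in a set $\{K\lesssim K(\gamma(t))\}$. So (2.3) and (V) give
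$$
t^{A_k(\gamma)}\lesssim t^{\lambda\operatorname{ord}_\gamma K}\,|\log t|^{\mathfrak m-1}\qquad(t\to0).
$$
Hence $A_k(\gamma)\ge\lambda\operatorname{ord}_\gamma K$. Equality holds for the curves in (2.5).

**Step 3: the dimension in (3) is at least $\mathfrak m$.** Each curve $\gamma_w$ of Step 1 is minimizing. Equality in (2.5) means that some $b_\Gamma$ is nonzero at the initial point of the lifted curve.

At that point, a critical column $j$ of the matrix defining $b_\Gamma$ consists of the exponents of $u_j$ in $\Gamma_1\circ\psi,\dots,\Gamma_d\circ\psi$. These $\mathfrak m$ columns are therefore linearly independent. So the linear map $w\mapsto(\operatorname{ord}_{\gamma_w}\Phi)_{\Phi\in T_k}$ is injective, and the image of $\mathbb Z_{>0}^{\mathfrak m}$ has dimension $\mathfrak m$.

**Step 4: the dimension in (3) is at most $\mathfrak m$.** Take any of the finitely many charts given by (R) for $K$ and $T_{k+1}$, with images in $C$. If a lifted curve has coordinate orders $w$, then $\operatorname{ord}_\gamma\Phi=\ell_\Phi(w)$ for a linear form $\ell_\Phi$. The orders $w$ of minimizing curves lie in the convex cone
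$$
\sigma=\Big\{w\ge0:\ \sum_i\ell_{\Gamma_i}(w)-\ell_{J(\Gamma)}(w)\le\lambda\ell_K(w)\ \text{ for all }\Gamma\in T_k^d\text{ with }J(\Gamma)\not\equiv0\Big\}.
$$
Let $j$ be the rank of $\ell=(\ell_\Phi)_{\Phi\in T_k}$ on the span of $\sigma$. It suffices to prove $j\le\mathfrak m$, and we may assume $j\ge1$.

Choose a closed cone $\sigma'$ of the same dimension as $\sigma$, with $\sigma'\setminus\{0\}$ in the relative interior of $\sigma$. For $w\in\sigma'$, put $\theta(w)=\psi(e^{-w_1},\dots,e^{-w_d})$. Then
$$
\log|\Phi(\theta(w))|=-\ell_\Phi(w)+O(1),\qquad \Psi_k(\theta(w))\lesssim K(\theta(w))^{-\lambda}.
$$
Apply Proposition 2.2 at $\theta(w)$, shortening the sides to $r_i=\delta|\Gamma_i(\theta(w))|$. Denote the tuple by $\Gamma^w$ and the image of $\pi$ by $P(w)$. On $P(w)$, the functions $K$ and $|\Gamma_i^w|$ are comparable to their values at $\theta(w)$. By (2.3),
$$
\int_{P(w)}K^{-\lambda}\,d\theta\gtrsim1. \tag{2.6}
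$$

We claim that, for all large $w\in\sigma'$,
$$
|\ell(w')|\lesssim\max_i|\ell_{\Gamma_i^w}(w')|\qquad\text{for all }w'\in\operatorname{span}\sigma. \tag{2.7}
$$
By (2.3) and (V), we have $|\Gamma_1^w\cdots\Gamma_d^w|/|J(\Gamma^w)|\lesssim K^\lambda|w|^d$ at $\theta(w)$. Cramer's rule then gives, at this point and for each $\Phi\in T_k$,
$$
d\log|\Phi|=\sum_ic_i\,d\log|\Gamma_i^w|,\qquad |c_i|\lesssim|w|^d .
$$
Every coordinate that is not identically zero on $\sigma$ is at least $c|w|$ on $\sigma'$, for some $c>0$. So the derivative of $\log|\Phi(\theta(w))|$ in a fixed direction $w'\in\operatorname{span}\sigma$ is $-\ell_\Phi(w')+O(e^{-c|w|})$.

Suppose that a tuple $\Gamma$ equals $\Gamma^w$ for arbitrarily large $w$, and that all $\ell_{\Gamma_i}(w')$ vanish. Letting $|w|\to\infty$ gives $\ell_\Phi(w')=0$ for every $\Phi$. There are finitely many tuples, so (2.7) follows.

Fix a large constant $B$. For large $L$, choose $\gtrsim L^j$ points $w\in\sigma'$ with $L\le|w|\le2L$ whose images $\ell(w)$ are at mutual distance at least $B$. A fixed fraction of them have the same tuple $\Gamma^w$. By (2.7), the corresponding sets $P(w)$ are disjoint if $B$ is large enough. They lie in $\{K\ge e^{-c'L}\}$ for a constant $c'$. Hence (2.6) and (V) give
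$$
L^j\lesssim\int_{U'\cap\{K\ge e^{-c'L}\}}K^{-\lambda}\,d\theta\lesssim L^{\mathfrak m}.
$$
Thus $j\le\mathfrak m$.

**Step 5: the error bound.** This step does not use Proposition 2.2. Fix an admissible curve $\gamma$, and put
$$
\varepsilon=|g(\gamma(t))|,\qquad \mu_j=\frac{2A_j(\gamma)}{\operatorname{ord}_\gamma K}.
$$
Then $\Psi_j(\gamma(t))\asymp\varepsilon^{-\mu_j}$. We first show that, for $j\ge0$ and $N\ge1$,
$$
2\lambda\le\mu_j+d(\mu_{j+N}-\mu_j)+\frac d{N+1}. \tag{2.8}
$$

Let $\Gamma\in T_j^d$ attain $A_j(\gamma)$, and put $\eta=\mu_{j+N}-\mu_j$. For small $t>0$, the functions $y_i=\log|\Gamma_i|$ are coordinates near $\gamma(t)$. The derivations $D_i=\partial/\partial y_i$ satisfy
$$
\frac{D_i\Phi}{\Phi}=\frac{\Gamma_i\,J(\Gamma_1,\dots,\Gamma_{i-1},\Phi,\Gamma_{i+1},\dots,\Gamma_d)}{\Phi\,J(\Gamma)}.
$$
For $\Phi\in T_l$ with $j\le l\le j+N$, the right side is zero or a Laurent monomial in the elements of $T_{l+1}$. By the definition of $\eta$, it is $O(\varepsilon^{-\eta})$ at $\gamma(t)$.

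We can therefore apply the Leibniz rule repeatedly. For $\Phi\in T_0$ and $|\alpha|\le N$, it expresses $D^\alpha\Phi$ as an integer combination of Laurent monomials in $T_{j+|\alpha|}$, each of size $O(|\Phi|\varepsilon^{-\eta|\alpha|})$ at $\gamma(t)$.

Let $p_t(z)$ be the Taylor polynomial of degree $N$, at $z=0$, of the map
$$
z\mapsto\theta\big(y(\gamma(t))+\varepsilon^\eta z\big).
$$
The estimate for $\Phi=\theta_i$ shows that $p_t$ has bounded coefficients. The estimate for $\Phi=g_i$ shows that the derivatives of $g\circ p_t$ at $0$ of order at most $N$ are $O(\varepsilon)$. Its derivatives of order $N+1$ are bounded on a fixed small ball. By Taylor's theorem,
$$
|g\circ p_t|\lesssim\varepsilon\quad\text{on}\quad B_t=\{|z|\le\varepsilon^{1/(N+1)}\}.
$$

The polynomial $\det Dp_t$ has bounded degree, and $|\det Dp_t(0)|\asymp\varepsilon^{\mu_j+d\eta}$. By equivalence of norms on polynomials of bounded degree, the average of $|\det Dp_t|$ over $B_t$ is at least a constant times this value. By Bézout's theorem, a point has at most $N^d$ regular preimages under $p_t$. The area formula now gives
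$$
\operatorname{vol}p_t(B_t)\gtrsim\varepsilon^{\mu_j+d\eta+d/(N+1)}.
$$
Comparison with (V) proves (2.8).

Put $e_j=2\lambda-\mu_j$. This sequence is nonincreasing and bounded above by $d$. Suppose $e_k>0$. For $j\le k$, use (2.8) with $N=\lfloor2d/e_j\rfloor\ge2$. It gives $e_{j+N}\le(1-\frac1{2d})e_j$. If $j+N\le k$, it follows that
$$
\frac1{e_{j+N}}\ge\frac1{e_j}+\frac1{(2d-1)e_j}\ge\frac1{e_j}+\frac N{2d(2d-1)}.
$$
Start at $j=0$ and iterate until $j+N>k$. At the last index $j$, we have
$$
j\le\frac{2d(2d-1)}{e_j},\qquad k-j<N\le\frac{2d}{e_j}.
$$
Adding these gives $e_k\le e_j\le4d^2/k$. Therefore $A_k(\gamma)/\operatorname{ord}_\gamma K\ge\lambda-2d^2/k$ for every admissible $\gamma$. ∎

### 2.3 Proof of Main Theorem 2

Take $k\ge k_0$, where $k_0$ comes from Proposition 2.2 with $g=K$ and $C=\Theta\times E$. Let $Z$ be the integral and $M$ the infimum in the statement. All constants below are independent of $\tau$.

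The zeros of $K$ stay a fixed distance from $\partial\Theta$, and $K\lesssim|\theta-\theta_0|^2$ near each zero $\theta_0$. Hence
$$
Z\gtrsim n^{-d/2}. \tag{2.9}
$$

**Upper bound for $Z$.** Fix $(\theta^\circ,\tau^\circ)\in C$ and $\Phi\in T_k$. Let $c_\alpha(\tau)$ be the Taylor coefficients of $\Phi(\cdot;\tau)$ at $\theta^\circ$. By (3.1) below, $\Phi$ is locally a combination of finitely many $c_\alpha(\tau)$ with analytic coefficients. Let $c_\Phi(\tau)$ be the largest of their absolute values.

If $c_\Phi(\tau)=0$, then $\Phi(\cdot;\tau)$ vanishes identically and does not contribute to $\Psi_k$. Otherwise, the functions $\Phi/c_\Phi$ have uniformly bounded derivatives of each order. One of finitely many such derivatives has absolute value at least $1/2$ on a fixed small cube $Q$ about $\theta^\circ$.

Carbery, Christ and Wright [2] proved that $|\partial^\alpha F|\ge1$ on a cube implies $\operatorname{vol}\{|F|<t\}\le C_\alpha t^{\kappa_\alpha}$ on that cube, with $C_\alpha$ and $\kappa_\alpha>0$ independent of $F$. So, for a large constant $B$, all the contributing $\Phi\in T_k$ satisfy
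$$
n^{-B}\le|\Phi|/c_\Phi\lesssim1
$$
outside a subset of $Q$ of volume $O(n^{-d})$. Call the remaining part $Q'$.

By Gabrielov's uniform finiteness theorem [5], the number of isolated points in a fiber of $\Gamma(\cdot;\tau)$ on $Q$ is bounded independently of the fiber and of $\tau$. The area formula therefore gives
$$
\int_{Q'}\frac{|J(\Gamma)|}{|\Gamma_1\cdots\Gamma_d|}\,d\theta\lesssim(\log n)^d
$$
for each contributing tuple $\Gamma$.

We have $e^{-nK}\le e^{-M}\Psi_k$ almost everywhere on $\Theta$. Covering $C$ by finitely many of these neighborhoods, we obtain
$$
Z\lesssim e^{-M}(\log n)^d+n^{-d}.
$$
By (2.9), the last term can be absorbed for large $n$. Thus
$$
Z\lesssim e^{-M}(\log n)^d,\qquad M=O(\log n).
$$

**Lower bound for $Z$.** Choose $\theta\in\Theta$ with $K(\theta)>0$ and $nK(\theta)+\log\Psi_k(\theta)\le M+1$. The tuple of coordinates shows that $\Psi_k\gtrsim1$, so $nK(\theta)=O(\log n)$.

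Apply Proposition 2.2 at $\theta$, and put $a=1/\log n$. By (2.2), we have $nK\le nK(\theta)+O(1)$ on $\pi([-a,a]^d)$. This set is connected, and $K$ is too small on it for it to meet $\partial\Theta$. It therefore lies in $\Theta$. By (2.3),
$$
Z\gtrsim\frac{e^{-nK(\theta)}}{(\log n)^d\,\Psi_k(\theta)}\gtrsim e^{-M}(\log n)^{-d}.
$$
Taking logarithms of the two bounds proves the theorem. ∎

## 3. Construction of the Coordinate Transformations

We now prove Proposition 2.2. Suppose it is false. Then for each integer $\nu\ge2$ there is a point $(\theta^\nu,\tau^\nu)\in C$ at which its conclusion fails with $k_0=\nu$ and $\delta=1/\nu$. We will construct suitable coordinates along this sequence.

### 3.1 A Ring of Power Series

Fix a nonprincipal ultrafilter on the indices $\nu$; "almost all $\nu$" refers to it. Let $\mathbb R^*$ be the ordered field of real sequences, where two sequences are identified if they agree for almost all $\nu$. Its elements are called **scalars**.

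A scalar is **finite** if its absolute value is bounded by a real number, and **infinitesimal** if its absolute value is smaller than every positive real number. A finite scalar is a real number plus an infinitesimal. Positive scalars have rational powers. Our sequence defines a point $(\theta,\tau)$ with finite coordinates.

Let $\mathcal A\subset\mathbb R^*[[z_1,\dots,z_d]]$ consist of all series $h(z)=H(\sigma,z)$, where $H$ is a convergent real power series and $\sigma$ is any finite tuple of infinitesimals. The **reduction** $\bar h=H(0,z)$ is obtained by discarding the infinitesimal part of each coefficient.

The ring $\mathcal A$ contains the finite scalars. It is closed under differentiation and under substitution of elements with zero constant term. An element $h$ is a unit exactly when $\bar h(0)\ne0$. The inverse function theorem holds in $\mathcal A$ whenever the reduced Jacobian is invertible at $0$. Each of these facts follows from the corresponding fact for $H$, with $\sigma$ as a parameter.

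Write $H=\sum_\alpha H_\alpha(\sigma)z^\alpha$. By Noetherianity, finitely many $H_\alpha$ generate all the others. Krull's intersection theorem then gives convergent series $G_\alpha$ with
$$
H(\sigma,z)=\sum_{|\alpha|\le N}H_\alpha(\sigma)G_\alpha(\sigma,z). \tag{3.1}
$$
Fix such a representation, and put $\|h\|=\max_{|\alpha|\le N}|H_\alpha(\sigma)|\in\mathbb R^*$. We obtain two facts.

**(A)** If $h\ne0$, then $h/\|h\|$ belongs to $\mathcal A$ and has nonzero reduction. If $\bar h=0$, then $\|h\|$ is infinitesimal.

**(B)** If $h=0$, then $H(\sigma^\nu,\cdot)$ vanishes on a fixed cube for almost all $\nu$. So an identity in $\mathcal A$ is an identity of analytic functions for almost all $\nu$.

### 3.2 Charts

A **chart** consists of $\pi\in\mathcal A^d$ with $\pi(0)=\theta$, a tuple $\Gamma\in T^d$, and nonzero scalars $r_i$, such that:

- $y_i:=(\Gamma_i\circ\pi)/r_i=c_i+z_i$, with each $c_i$ finite;
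- $J(\Gamma)\circ\pi$ is a nonzero scalar times a unit.

The translation $\pi(z)=\theta+z$, with the tuple of coordinate functions, is a chart.

Call an element of $\mathcal A$ **special** if it is a scalar multiple of $\Phi\circ\pi$ for some $\Phi\in T$. The chain rule gives
$$
\partial_i(\Phi\circ\pi)\cdot(J(\Gamma)\circ\pi)
=r_i\,J(\Gamma_1,\dots,\Gamma_{i-1},\Phi,\Gamma_{i+1},\dots,\Gamma_d)\circ\pi. \tag{3.2}
$$
Thus a first derivative of a special element is a unit times a special element. By induction on $|\alpha|$, we get the following.

**(C)** If $h$ is special, then the ideal $(\partial^\beta h:\beta\le\alpha)$ is generated by finitely many special elements.

Besides renumbering the coordinates, we use two operations on charts.

- **Exchange.** Suppose $y=b\,\Phi\circ\pi$ is special and $\partial_i\bar y(0)\ne0$. Replace $z_i$ by $y-y(0)$, and replace $\Gamma_i$ by $\Phi$. By (3.2), the result is a chart.
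- **Shrinking.** Substitute $z_i=a_iz_i'$, where the $a_i$ are positive finite scalars. The result is a chart, provided that each $y_i/a_i$ belongs to $\mathcal A$ in the new variables.

Both operations preserve the property of being a scalar times a unit.

**Lemma 3.1.** *Let $\Phi\in T$ satisfy $\Phi(\theta)\ne0$. Starting from any chart, finitely many of these operations make $\Phi\circ\pi$ a scalar times a unit.*

*Proof.* Put $h=\Phi\circ\pi$. We will change the chart and divide $h$ by scalars until it is a unit. Throughout, $h$ is special and $h(0)\ne0$.

Suppose $h$ is not a unit. A **flag of length $j$** is a list of rational numbers $w_1\ge\cdots\ge w_j>0$ satisfying the following two conditions.

**(F1)** The series $\bar h$ has weighted order at least $1$ when $z_1,\dots,z_d$ have weights $w_1,\dots,w_j,w_j,\dots,w_j$.

**(F2)** For each $i\le j$, the element $y_i$ is an $\mathcal A$-linear combination of expressions $D_1\cdots D_lh$. Here each $D_a$ is a vector field over $\mathcal A$ annihilating $z_1,\dots,z_{i_a-1}$, for some $i_a\le i$, and
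$$
\sum_aw_{i_a}\le1-w_i .
$$

The empty list also counts as a flag. Put $\langle\alpha\rangle=\sum_{i\le j}w_i\alpha_i$. Call a flag **complete** if $\bar h$ has no monomial $z^\alpha$ with $\langle\alpha\rangle<1$. A flag of length $d$ is complete by (F1).

*(i) Extending an incomplete flag.* Define
$$
w_{j+1}=\max\frac{1-\langle\alpha\rangle}{\alpha_{j+1}+\cdots+\alpha_d}, \tag{3.3}
$$
where the maximum is over the monomials of $\bar h$ with $\langle\alpha\rangle<1$. The denominators are positive, by (F1) if $j\ge1$ and by $\bar h(0)=0$ if $j=0$. There are only finitely many possible numerators, so the maximum exists. For $j\ge1$, (F1) gives $w_{j+1}\le w_j$. The extended list satisfies (F1).

Take $\alpha$ attaining (3.3), and renumber the last $d-j$ coordinates so that $\alpha_{j+1}>0$. Let $\alpha'$ be obtained by lowering $\alpha_{j+1}$ by one. Its weight for the extended list is $1-w_{j+1}$.

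By (F1), the reduction of every element of the ideal $(\partial^\beta h:\beta\le\alpha')$ vanishes at $0$. On the other hand, $\partial_{j+1}\partial^{\alpha'}\bar h(0)\ne0$. So by (C), this ideal has a special generator $y$ with
$$
\bar y(0)=0,\qquad \partial_{j+1}\bar y(0)\ne0.
$$
Exchange $y_{j+1}$ for $y$. This preserves (F1), because $z_{j+1}$ has the smallest weight and the change of coordinates fixes the origin. It leaves $z_1,\dots,z_j$ unchanged, so (F2) still holds for $i\le j$. It holds for $i=j+1$ by the choice of $y$.

Repeating this step extends every flag to a complete flag.

*(ii) Shrinking along a complete flag.* Write
$$
h=\sum_{\beta\in\mathbb Z_{\ge0}^j}h_\beta(z_{j+1},\dots,z_d)\,z_1^{\beta_1}\cdots z_j^{\beta_j}.
$$
There are finitely many $\beta$ with $\langle\beta\rangle<1$, and $\bar h_\beta=0$ for each of them. Put
$$
\varepsilon=\max_{\langle\beta\rangle<1}\|h_\beta\|^{1/(1-\langle\beta\rangle)}.
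$$
This scalar is infinitesimal by (A), and positive because $h(0)\ne0$.

Substitute $z_i=\varepsilon^{w_i}z_i'$ for $i\le j$, and put $h'=h/\varepsilon$. The terms with $\langle\beta\rangle<1$ become elements of $\mathcal A$, by (A). The rest of $h$ lies in the ideal generated by finitely many monomials with $\langle\beta\rangle\ge1$. Hence $h'\in\mathcal A$. Moreover, by the choice of $\varepsilon$,
$$
\overline{h'}\text{ has a monomial with }\langle\alpha\rangle<1. \tag{3.4}
$$

If $D$ annihilates $z_1,\dots,z_{i-1}$, then $\varepsilon^{w_i}D$ has coefficients in $\mathcal A$ in the new variables, because the weights are nonincreasing. Each expression in (F2) satisfies
$$
\varepsilon^{-w_i}D_1\cdots D_lh
=\varepsilon^{\,1-w_i-\sum_aw_{i_a}}\,(\varepsilon^{w_{i_1}}D_1)\cdots(\varepsilon^{w_{i_l}}D_l)\,h',
$$
and the exponent on the right is nonnegative. Therefore $y_i/\varepsilon^{w_i}\in\mathcal A$. So the substitution is a legitimate shrinking, and (F2) holds for $h'$ in the new chart.

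*(iii) Termination.* If $h'$ is a unit, we are done. Otherwise, let $i\le j$ be the largest index for which $(w_1,\dots,w_i)$ is a flag for $h'$, allowing $i=0$. By (3.4), this flag is incomplete. Extend it to a complete flag $w'$ by (i).

If $i<j$, the failure of (F1) at length $i+1$ gives $w'_{i+1}>w_{i+1}$. If $i=j$, then $w'_{j+1}>0$. Thus the list of weights, padded with zeros to length $d$, increases strictly in lexicographic order.

For fixed $w_1,\dots,w_i$, formula (3.3) allows only finitely many values of $w_{i+1}$ above any positive bound. In an infinite run, the first weight would therefore stabilize, then the second, and so on. This contradicts strict increase. ∎

### 3.3 Proof of Proposition 2.2

Start from the translation chart, and apply Lemma 3.1 successively to each $g_j$ with $g_j(\theta)\ne0$. In the resulting chart, $(\Phi\circ\pi)/\Phi(\theta)$ is an element of $\mathcal A$ with constant term $1$, both for these $g_j$ and for $\Phi=J(\Gamma)$.

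By (B), the identities defining the chart hold on a fixed cube for almost all $\nu$. On a smaller fixed cube, $\pi$ and the normalized functions just described have first derivatives bounded independently of $\nu$.

Restrict to $[-a,a]^d$ for a sufficiently small real $a>0$, and rescale to $[-1,1]^d$, changing the signs of coordinates if necessary. This gives (2.2) and $|\pi(z)-\theta^\nu|\le\rho|z|_\infty$. Each $\Gamma_i(\theta)/r_i=c_i$ is finite, so the new sides $a|r_i^\nu|$ are at least $\delta|\Gamma_i(\theta^\nu)|$ for a fixed $\delta>0$.

The tuple $\Gamma$ lies in a fixed $T_k^d$. So the conclusion of the proposition holds at $(\theta^\nu,\tau^\nu)$ with fixed $k$ and $\delta$, for arbitrarily large $\nu$. This contradicts the choice of these points. ∎

## 4. Examples

### 4.1 Recovering the Semi-Regular Formula

Write $\xi=(\theta_1,\dots,\theta_r)$ and $v=(\theta_{r+1},\dots,\theta_d)$, and let $U$ be a small ball about $0$.

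Under the independence condition of [10], Main Theorem 1 of that paper shows that the weighted leading part of $K$ is positive away from $0$. Hence
$$
K\asymp|\xi|^2+\sum_i v_i^{2m}.
$$
Take $g=(\xi_i,v_i^m)$. Every element of $T$ is a monomial, so $A_k(\gamma)=\sum_i\operatorname{ord}_\gamma\theta_i$ for all $k$. The minimum in (2.1) is attained exactly when these orders are proportional to $(m,\dots,m,1,\dots,1)$. This gives both assertions of (1.1).

Without the independence condition, we obtain a necessary and sufficient condition for the same value.

**Corollary 4.1.** *Assume only Assumption 1(1)(2) of [10]: the $r$ scores are independent, and $f(X|0,v)$ vanishes to order $m$. Then $\lambda=(d-r+rm)/(2m)$ if and only if there is $k$ such that every admissible curve satisfies*
$$
A_k(\gamma)\ge\frac{d-r+rm}{2m}\operatorname{ord}_\gamma K .
$$

*Proof.* The assumptions give $K\lesssim|\xi|^2+|v|^{2m}$, so (V) yields $\lambda\le(d-r+rm)/(2m)$. The equivalence now follows from Main Theorem 1(1)(2). ∎

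### 4.2 A Model Whose Leading Term Has Zeros

The following variant of an example of Varchenko [19] shows how a derivative supplies a missing coordinate.

Let $N\ge3$ and $e\ge2$ be integers, and let $a,b$ be positive even integers with $b\ge2ae$. Put
$$
R^2=v_2^2+\cdots+v_N^2,\qquad Q=R^2-v_1^{2e},\qquad g=Q^a+v_1^b .
$$
Consider the normal model with mean $(\xi,g(v))$, $\xi\in\mathbb R^r$, and identity covariance. Let the true mean be zero. Here $m=2a$, and $F_m$ vanishes on the $v_1$-axis.

By Remark 2.2, we may work with $g$ alone. The function $\partial_2g=2av_2Q^{a-1}$ belongs to $T_1$. Use the tuple of coordinates, and the tuples obtained by replacing one of $v_2,\dots,v_N$ by $\partial_2g$. These give
$$
\Psi_1\gtrsim\frac{R^2}{|Q|\,|v_1\cdots v_N|}\ge\frac1{|Q|\,|v_1|\,R^{N-3}} .
$$
Near $0$, we have $|Q|\le g^{1/a}$, $|v_1|\le g^{1/b}$ and $R\lesssim g^{e/b}$. Hence $\Psi_1\gtrsim g^{-c}$, where
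$$
c=\frac1a+\frac{1+e(N-3)}b .
$$

Conversely, $g\lesssim\varepsilon$ on the set where $\varepsilon^{1/b}\le v_1\le2\varepsilon^{1/b}$ and $0\le Q\le\varepsilon^{1/a}$. This set has volume $\asymp\varepsilon^c$. Main Theorem 1(1) and (V) therefore give
$$
\lambda=\frac r2+\frac1{2a}+\frac{1+e(N-3)}{2b}.
$$
This is strictly below the value $r/2+N/(4a)$ in (1.1). It also depends on terms of arbitrarily high degree, so no formula involving only $d$, $r$ and $F_m$ can cover all semi-regular models.

## 5. Conclusion

Main Theorem 1 gives the learning coefficient and its multiplicity from finitely many iterated Jacobians. It holds at singular as well as non-singular points of $\Theta_*$, and for every rank of the Fisher information matrix. The formula of [10] is a case in which level zero suffices. Main Theorem 2 uses the same construction to approximate the Laplace integral of $K$ uniformly in the true parameter.

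Two limitations remain. The formula still requires a minimization over curves. Also, the proof gives no explicit bound on the level $k_0$ at which it becomes exact; what is explicit at every level is the error bound $2d^2/k$.

## Appendix. Proof of Lemma 2.1

Write $\|\cdot\|$ for the norm of $L^2(q)$. We first work near a zero of $K$, translated to the origin.

Along an analytic curve from the origin on which $f$ is not identically zero, write $f=\sum_{i\ge j}f_it^i$ with $f_j\ne0$ and $j\ge1$. Every coefficient of positive degree in $e^{-f}=p/q$ has mean zero. Hence $\mathbb E f_i=0$ for $i<2j$, and $\mathbb E f_{2j}=\frac12\mathbb E f_j^2$. So $K/\|f\|^2\to1/2$ along the curve. The curve selection lemma, applied to the semianalytic sets $\{K>\|f\|^2\}$ and $\{4K<\|f\|^2\}$, gives $K\asymp\|f\|^2$ near the origin.

By Noetherianity, finitely many germs $g_j=\mathbb E[Z_jf]$ generate the ideal of all germs $\mathbb E[Zf]$ with $Z\in L^2(q)$. The Cauchy–Schwarz inequality gives $|g|\lesssim\|f\|$.

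If the reverse inequality failed, there would be points $\theta_\nu\to0$ with $f(\theta_\nu)\ne0$ and $|g(\theta_\nu)|\le\|f(\theta_\nu)\|/\nu$. Put $Y_\nu=\nu f(\theta_\nu)/\|f(\theta_\nu)\|$. For every $Z$, the sequence $\mathbb E[ZY_\nu]$ would be bounded, while $\|Y_\nu\|=\nu$. This contradicts the uniform boundedness principle.

Near a point $\theta_0$ with $K(\theta_0)>0$, the single choice $Z=f(X|\theta_0)$ suffices. Cover $\overline U$ by finitely many of these neighborhoods, and combine their lists of random variables. ∎
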